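# A SHORT PROOF OF THE VALIDITY OF ANTI-ZIGZAGGING CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Białoń's projection method looks for a common point of two closed convex sets and cumulates anti-zigzagging cuts along the way. Its main theorem says that, when the sets intersect, these cuts remove no common point. We prove this by testing the projection inequality at one point and then adding two inequalities. No cones, linear systems or comparisons of distances are needed. The proof works in any real Hilbert space and dispenses with the original assumption that no solution has been found yet. The square-root bound on zigzagging under cumulated cuts is also proved, in one line.

**Keywords:** convex feasibility, projection methods, geometric cuts, zigzagging.

**Mathematics Subject Classification:** 90C25, 65K05, 49M27.

## 1 Introduction

The method of Białoń [2] projects alternately onto a "linear" and a "nonlinear" set, and narrows the former by cuts. Its analysis consists of two theorems. The first bounds the zigzagging of a sequence whose cuts are cumulated. The second states that the special *z-cuts*, introduced to make the first one applicable, do not remove solutions. The second theorem justifies the method and takes most of the work, so we treat it as the main one. Both are proved below under their original numbers.

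The proof of validity in [2] first shows, in two lemmas, that certain consecutive steps are orthogonal. It deduces that they are linearly independent and generate a regular obtuse cone, and quotes the fact that such a cone is obtuse. After moving one cut to another base point, it applies a result of Cegielski [4] on surrogate cuts (for such cuts see also Kiwiel [5]). The later summary [3] also refers to the obtuse cone model.

The shortest other route we know of comes from the literature on variational inequalities. If a closed convex set $C$ meets a closed halfspace $H$, then

$$P_{C\cap H}P_H a=P_{C\cap H}a\qquad\text{for } a\in C .$$

This identity is due to Solodov and Svaiter [6, Lemma 2.2]; see [1, Lemma 2.5] for a general statement. Validity of z-cuts can be deduced from it. Its proof uses the fact that $P_{C\cap H}a$ lies on the boundary of $H$ when $a\notin H$. It then slides an arbitrary point of $C\cap H$ towards $a$ until it meets that boundary, estimates the change in its distance from $P_Ha$, and applies Pythagoras' theorem twice.

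We borrow an idea from each route: adding cuts from the first, and moving towards $a$ from the second. The simplification is that the z-cut is the plain sum of two valid cuts, up to a constant of which only the sign matters. One test point determines that sign. None of the results just mentioned is used. The identity above comes out as a by-product, and the proof also covers cutting schemes in which the orthogonality used in [2] need not hold.

**Notation.** We work in a real Hilbert space, and $P_A$ is the projection onto a nonempty closed convex set $A$. The *cut* of a step from $u$ to $v$ is the closed convex set

$$H(u,v)=\{y:\ \langle y-v,\,v-u\rangle\ge 0\}.$$

It always contains $v$, and it is the whole space if $u=v$. Apart from the existence of projections, we use only their textbook characterization:

$$v=P_Au\iff v\in A\subset H(u,v). \tag{1}$$

## 2 Problem formulation

Let $L$ and $N$ be nonempty closed convex sets. A point of $S=L\cap N$ is sought. In [2] the space is finite-dimensional, $L$ is a polyhedron and $N$ is given by continuous quasiconvex constraints, but this structure plays no role here.

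Starting from any point $\breve x^0$, the standard version of the algorithm computes

$$\bar x^k=P_{L_k}\breve x^{k-1},\qquad \breve x^k=P_N\bar x^k\qquad(k=1,2,\dots), \tag{2}$$

where $L_1=M_1=M_2=L$ and

$$M_k=M_{k-1}\cap H(\bar x^{k-2},\bar x^{k-1})\quad(k\ge3),\qquad L_k=M_k\cap H(\bar x^{k-1},\breve x^{k-1})\quad(k\ge 2). \tag{3}$$

The cuts cumulated in $M_k$ are the *z-cuts*. The additional cut in $L_k$ is the *A-cut*. If $L_k$ is empty, the algorithm stops and reports infeasibility. Our $L_k$ and $M_k$ are the sets $L'^k$ and $\tilde L'^k$ of [2, (16), (17)].

## 3 Bounding zigzagging

The zigzagging of a finite sequence is its length divided by the distance between its ends. The next theorem bounds it by $\sqrt n$.

**Theorem 1.** (see [2, Theorem 1]) *Let $n\ge1$ and let points $x^0,\dots,x^n$ satisfy $x^n\in H(x^{s-1},x^s)$ for $1\le s\le n-1$. Then*

$$\sum_{s=1}^n\|x^s-x^{s-1}\|\le\sqrt n\,\|x^n-x^0\|.$$

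**Proof.** Put $d^s=x^s-x^{s-1}$. Expanding $\|d^1+\dots+d^n\|^2$, then using the assumption and the Cauchy–Schwarz inequality, we get

$$\|x^n-x^0\|^2=\sum_{s=1}^n\|d^s\|^2+2\sum_{s=1}^{n-1}\langle d^s,x^n-x^s\rangle\ \ge\ \sum_{s=1}^n\|d^s\|^2\ \ge\ \frac1n\Big(\sum_{s=1}^n\|d^s\|\Big)^2. \tag{4}$$

∎

Both inequalities in (4) appear in [2]. The only change is that expanding a square replaces a backward induction.

## 4 Validity of the cuts

**Theorem 2.** (compare [2, Theorem 2]) *Let $L$ and $N$ be closed convex sets with $S=L\cap N\neq\emptyset$. Then, for any starting point, all iterations of algorithm* (2), (3) *are defined and $S\subset L_k$ for every $k\ge1$.*

**Proof.** We have $S\subset L_1$. Assume $S\subset L_k$, so that $\bar x^k$ and $\breve x^k$ exist. The set $L_{k+1}$ arises from $M_k\supset S$ by adding an A-cut, which contains $N$ by (1), and, if $k\ge2$, a z-cut. So let $k\ge 2$ and put

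$$a=\bar x^{k-1},\qquad b=\breve x^{k-1}=P_Na,\qquad c=\bar x^k=P_{L_k}b,\qquad h=\langle c-b,\,b-a\rangle .$$

We have to show that $S\subset H(a,c)$. Note that $a\in M_k$, since $a\in M_{k-1}$ and $a$ satisfies the newest z-cut of $M_k$, if there is one, with equality.

Suppose $h>0$, that is, $c$ satisfies the A-cut $H(a,b)$ strictly. As $M_k$ is convex, the point $w=c+t(a-c)$ then lies in $M_k\cap H(a,b)=L_k$ for small $t>0$. But

$$\langle w-c,\,c-b\rangle=-t\,(\|c-b\|^2+h)<0,$$

contrary to (1). Hence $h\le0$. For every $y\in S$ it follows that

$$\langle y-c,\,c-a\rangle=\langle y-c,\,c-b\rangle+\langle y-b,\,b-a\rangle-h\ \ge\ 0, \tag{5}$$

because both scalar products on the right are nonnegative by (1), applied to $c=P_{L_k}b$ and $b=P_Na$. ∎

The statement in [2] additionally assumes $\bar x^{k-1}\notin N$ and $\breve x^{k-2}\notin L$, and its proof needs two steps to be nonzero. Here the points $a$, $b$, $c$ may coincide.

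**Remark 1.** (other cutting schemes) For $k\ge2$, let $M_k$ be $L$ narrowed by any selection from the cuts used in $L_{k-1}$ and, if $k\ge3$, the new z-cut $H(\bar x^{k-2},\bar x^{k-1})$. Let $L_k$ be $M_k$ with or without the new A-cut.

We still have $a\in M_k$, and $h>0$ still implies $w\in L_k$ for small $t>0$. Thus (5) holds, and $S\subset L_k$ implies that $S$ satisfies every cut available for $L_{k+1}$. Theorem 2 therefore remains true when A-cuts are cumulated [2, Remark 2], when cuts are periodically discarded [2, Remark 3], and when z-cuts are used without A-cuts.

**Remark 2.** (the identity of Solodov and Svaiter) In the standard version $L_k\subset H(a,b)$, so (5) holds for all $y\in L_k$. By (1) this means $c=P_{L_k}a$. Since $b=P_{H(a,b)}a$, we have obtained the identity from Section 1 with $C=M_k$ and $H=H(a,b)$.

## 5 Convergence

For completeness we derive the iteration bounds of [2, Consequences 1 and 2] by essentially the original reasoning. The additive constant in both is 3 there.

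**Consequence 1.** (of Theorems 1 and 2) *Let all points $\bar x^k$ generated by* (2), (3) *lie in a set $G$ of finite diameter $D$.*

a) *Let $S\ne\emptyset$, and let $\varepsilon,\delta>0$ be such that every $x\in G\cap L$ with $\operatorname{dist}(x,S)\ge\varepsilon$ has $\operatorname{dist}(x,N)\ge\delta$. Then $\operatorname{dist}(\bar x^r,S)<\varepsilon$ for some $r\le(D/\delta)^2+1$.*

b) *If $\operatorname{dist}(L,N)=d>0$, then infeasibility is reported in some iteration $r\le(D/d)^2+2$.*

**Proof.** Suppose $\bar x^{m+1}$ exists, where $m\ge1$. By (3), the assumption of Theorem 1 holds for each triple $\bar x^k,\breve x^k,\bar x^{k+1}$ with $k\le m$, and for the sequence $\bar x^1,\dots,\bar x^{m+1}$. Apply the first inequality of (4) to the triples and then to the sequence:

$$\sum_{k=1}^m\operatorname{dist}^2(\bar x^k,N)\le\sum_{k=1}^m\|\bar x^{k+1}-\bar x^k\|^2\le\|\bar x^{m+1}-\bar x^1\|^2\le D^2. \tag{6}$$

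In case a) all iterates exist by Theorem 2. If the first $m$ of them are at distance at least $\varepsilon$ from $S$, then (6) gives $m\le(D/\delta)^2$. In case b), (6) shows that $L_{m+1}$ can be nonempty only if $m\le(D/d)^2$. ∎

## 6 Conclusions

The validity of z-cuts does not depend on the obtuse cone model. By (5), it is enough that the two steps from $\bar x^{k-1}$ to $\bar x^k$ have a nonpositive scalar product. They do, because $\bar x^{k-1}$ satisfies every constraint of $L_k$ except possibly the newest A-cut. Thus both theorems of [2] and the iteration bounds of Section 5 follow from the characterization (1) and the Cauchy–Schwarz inequality.
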